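\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bias}{bias}

\title{Generalized Resubstitution without Smoothness:\\ An Exact Criterion for Consistency and Sharp Rates}
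\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the consistency of generalized resubstitution error estimators when the smoothing measure at each training point may be picked, from a given system, after seeing the whole sample and the predictor. For bounded losses, a differentiation property that involves one set at a time is necessary and sufficient for these estimators to be consistent on every hypothesis space on which plain resubstitution is uniformly consistent. In particular, when the features have a density, Gaussian bolstering requires neither continuity of the predictors nor a finite VC dimension. It is enough that most covariance matrices be small and have nondegenerate correlation matrices, and we show that the second condition cannot be dropped. Under finite VC dimension and a maximal inequality, we determine the worst-case estimation error up to a term of optimal order. The results apply to kernels estimated from the data.
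\end{abstract}

\section{Introduction}

A prediction rule turns a training sample $S_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$, drawn from an unknown law $\nu$, into a predictor $\psi_n$. Its quality is measured by its expected loss under $\nu$, which has to be estimated. When data are too scarce to set some aside, the estimate must come from $S_n$ itself. The average training loss, or \emph{resubstitution} estimator, costs nothing to compute but tends to be too small.

\citet{BD04} proposed to correct it by \emph{bolstering}, which spreads each training point with a kernel before the loss is averaged. \citet{GB22} placed this method in a family of \emph{generalized resubstitution} estimators for classification. They proved consistency under finite VC dimension when the smoothed empirical measure is uniformly close to the usual one. \citet{MB24} carried the family over to regression and gave several sufficient conditions for consistency. They also proposed two ways of learning Gaussian kernels from the sample, and left rates of convergence open.

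For kernels that depend on the sample, the conditions of \citet{MB24} either postulate that the estimator is close to resubstitution, or obtain this from uniform convergence of the smoothed loss to the original loss. With a common nondegenerate Gaussian kernel, uniform convergence forces the loss to be continuous, and their theorem on Gaussian bolstering assumes predictors with two uniformly bounded derivatives. This leaves out regression trees, among others.

Smoothed empirical measures have also been studied in probability. Uniform laws of large numbers were obtained by \citet{Y89} and \citet{GR00}, and uniform central limit theorems by \citet{vdV94}, \citet{RW09} and \citet{BZ23}, among others. These works convolve the empirical measure with a single kernel. Uniform-in-bandwidth results such as those of \citet{EM05} allow the bandwidth to be random within a prescribed range. Bolstering poses a different problem, because each of the $n$ points has its own kernel and all of them may be fitted to the data. The worst choice replaces the loss by its \emph{maximal function}, and taking suprema over perturbations can destroy a finite VC dimension \citep{MHS19}.

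In this work we show that this freedom is harmless exactly when it is harmless for a single indicator function. Our contributions are the following.
\begin{itemize}
\item We give a necessary and sufficient condition on a system of smoothing measures for all estimators built from it to inherit the uniform consistency of resubstitution (Theorem~\ref{thm:main}). No smoothness or VC assumption is made.
\item We deduce that Gaussian bolstering is consistent for Borel predictors and sample-dependent covariance matrices, with no restriction on how fast these tend to zero (Theorem~\ref{thm:gauss}). Examples show why its hypotheses on $\nu$ and on the kernels are needed.
\item For VC dimension $V$, we show that the worst-case error equals a deterministic bias up to $O(\sqrt{V\log(e\Gamma)/n})$, where $\Gamma$ is the constant in a maximal inequality. This order is optimal in $V$, $\Gamma$ and $n$ (Theorem~\ref{thm:rate}).
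\item We prove consistency for the method of moments kernels of \citet{MB24} and for a regularized form of their pseudo-likelihood kernel, and we find the rate of the approximate method of moments.
\end{itemize}

The proofs borrow three ideas from the differentiation of integrals: the halo condition of \citet{BF34}, the exhaustion argument of \citet{N70}, and the iteration of maximal operators of \citet{JMZ35}. We iterate over the $n$ observations, at a cost that is exponential in $n$. The cost is affordable because a sample is very unlikely to fall largely inside any small set of a Glivenko--Cantelli class, a phenomenon that also underlies the work of \citet{T87}. For VC classes, the sufficiency part of Theorem~\ref{thm:main} could instead be derived from the finite bracketing theorem of \citet{AN12}. That route gives no rate and does not reach general Glivenko--Cantelli classes.

The paper is arranged as follows.
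\begin{itemize}
\item Sections~\ref{sec:back} and~\ref{sec:est} describe the problem and the estimators.
\item Section~\ref{sec:cons} states the results on consistency and rates.
\item Section~\ref{sec:kernel} treats estimated kernels, and Section~\ref{sec:disc} concludes.
\end{itemize}
Appendix~\ref{app:tools} lists the classical results we use, and Appendix~\ref{app:proofs} contains the proofs.

\section{Background}
\label{sec:back}

Let $Z=(X,Y)$ have law $\nu$ on $\sZ=\RR^d\times\sY$, where $\sY\subseteq\RR^m$ is a Borel set. Let $Z_1,Z_2,\dots$ be independent copies of $Z$ and put $\nu_n=n^{-1}\sum_{i\le n}\delta_{Z_i}$. We write $\mu(f)=\int f\,d\mu$. Each $\psi$ in a hypothesis space $\sH$ has a Borel loss $\ell_\psi:\sZ\to[0,\infty)$. The main case is $\ell_\psi(x,y)=\ell(y,\psi(x))$, but this form is assumed only where stated. The error of $\psi$ is $L(\psi)=\nu(\ell_\psi)$. A prediction rule is a measurable choice of $\psi_n\in\sH$ from $S_n$, and the quantity to be estimated is $\varepsilon_n=L(\psi_n)$. An estimator $\hat\varepsilon_n$ is \emph{consistent} if $\hat\varepsilon_n-\varepsilon_n\to0$ almost surely.

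We call $\sH$ \emph{Glivenko--Cantelli} if the envelope $F=\sup_\psi\ell_\psi$ is $\nu$-integrable and resubstitution is uniformly consistent:
\[
\sup_{\psi\in\sH}|\nu_n(\ell_\psi)-L(\psi)|\to0\qquad\text{almost surely.}
\]
Let $d_{VC}(\sH,\ell)$ be the VC dimension of the sets $\{\ell_\psi>b\}$, $\psi\in\sH$, $b>0$. Apart from the possible addition of the empty set, this is the class used by \citet{MB24}. If $d_{VC}(\sH,\ell)<\infty$ and $\nu(F)<\infty$, then $\sH$ is Glivenko--Cantelli. To see this, apply the Vapnik--Chervonenkis theorem to $\min\{\ell_\psi,c\}=\int_0^c\one\{\ell_\psi>b\}\,db$ and the strong law to $(F-c)_+$.

\begin{remark}
The theorem in Section~4.1 of \citet{MB24} assumes $\sup_\psi\nu(\ell_\psi^\alpha)<\infty$ for some $\alpha>1$ in place of $\nu(F)<\infty$, and this is not enough. Take $X$ uniform on $[0,1]$, $Y=0$, the quadratic loss, and $\psi_I=|I|^{-1/(2\alpha)}\one_I$ for dyadic intervals $I$. The VC dimension is finite and every moment of order $\alpha$ equals one. If the rule picks the interval of length $2^{-n}$ containing $X_1$, then $\varepsilon_n\to0$, while the resubstitution error is at least $2^{n/\alpha}/n$.
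\end{remark}

\section{Generalized Resubstitution Error Estimators}
\label{sec:est}

Given probability measures $\beta_{n,1},\dots,\beta_{n,n}$ on $\sZ$, each of which may depend on $S_n$ and $\psi_n$, the generalized resubstitution estimator is
\begin{equation}
\label{eq:est}
\hat\varepsilon_n=\frac1n\sum_{i=1}^n\beta_{n,i}(\ell_{\psi_n}).
\end{equation}
We specify only the sets from which the measures are taken, and leave the way they are taken arbitrary.

\subsection{Smoothing systems}

\begin{definition}
A \emph{kernel family} $\sK$ assigns to each $z\in\sZ$ a nonempty set $\sK(z)$ of probability measures on $\sZ$. Its \emph{maximal operator} acts on bounded Borel functions by
\[
Mf(z)=\sup_{\beta\in\sK(z)}\beta(f).
\]
A \emph{smoothing system} is a sequence of kernel families with $\sK_1(z)\supseteq\sK_2(z)\supseteq\cdots$ for all $z$. Their maximal operators are denoted by $M_j$. The estimator \eqref{eq:est} is \emph{subordinate} to the system if, for every $j$, the proportion of indices $i\le n$ with $\beta_{n,i}\notin\sK_j(Z_i)$ tends to zero almost surely.
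\end{definition}

For a bounded loss, the worst error that a kernel family can produce on the sample is
\[
\sE_n(\sK)=\sup_{\psi\in\sH}\ \sup_{\beta_1\in\sK(Z_1),\dots,\beta_n\in\sK(Z_n)}
\Big|\frac1n\sum_{i=1}^n\beta_i(\ell_\psi)-L(\psi)\Big|.
\]
With $M^+f=Mf$ and $M^-f=-M(-f)$, this can be written as
\begin{equation}
\label{eq:worst}
\sE_n(\sK)=\sup_{\psi\in\sH}\max\big\{\nu_n(M^+\ell_\psi)-L(\psi),\ L(\psi)-\nu_n(M^-\ell_\psi)\big\}.
\end{equation}

\subsection{Gaussian bolstering}

Gaussian bolstering takes $\beta_{n,i}=\sN(X_i,K_{n,i})\otimes\delta_{Y_i}$, with $K_{n,i}$ positive semidefinite. When $\sY=\RR^m$, $XY$-Gaussian bolstering takes $\beta_{n,i}=\sN(Z_i,K_{n,i})$. Let $\diag K$ be the diagonal part of $K$. For $r,\rho\in(0,1]$, define
\[
\sG_{r,\rho}(x,y)=\big\{\sN(x,K)\otimes\delta_y:\ K\succeq0,\ \tr K\le r^2,\ K\succeq\rho\diag K\big\}.
\]
The last condition says that the eigenvalues of the correlation matrix are at least $\rho$. It puts no bound on the ratios of the variances, and every diagonal matrix satisfies it.

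\subsection{Notation and assumptions}

We make two measurability assumptions throughout. First, $\sH$ has a countable subset such that every $\ell_\psi$ is the pointwise limit of a sequence of losses from that subset. Second, for each kernel family there are Markov kernels $P_1,P_2,\dots$ with $P_k(z,\cdot)\in\sK(z)$ and $Mf=\sup_kP_kf$ for all bounded Borel $f$. The family $\sG_{r,\rho}$ has this property: among its matrices with a given set of nonzero diagonal entries, $K\mapsto\sN(0,K)$ is continuous in total variation. The letter $C$ denotes positive constants that may change between occurrences. They are absolute unless indicated otherwise.

\section{Consistency of generalized resubstitution error estimators}
\label{sec:cons}

We begin with the criterion for general systems, then specialize it to Gaussian kernels, and finally make it quantitative.

\subsection{A necessary and sufficient condition: general case}

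\begin{theorem}
\label{thm:main}
Fix a law $\nu$ and a smoothing system $(\sK_j)$. The following are equivalent.
\begin{itemize}
\item[(a)] For every Borel set $A\subseteq\sZ$,
\begin{equation}
\label{eq:D}
\lim_{j\to\infty}\nu(M_j\one_A)=\nu(A).
\end{equation}
\item[(b)] For every Glivenko--Cantelli hypothesis space with bounded loss,
\[
\lim_{j\to\infty}\limsup_{n\to\infty}\sE_n(\sK_j)=0\qquad\text{almost surely.}
\]
\item[(c)] For every such space and every prediction rule, every subordinate estimator is consistent.
\item[(d)] For every single hypothesis with a $\{0,1\}$-valued loss, every subordinate estimator in which $\beta_{n,i}$ depends only on $n$ and $Z_i$ is consistent.
\end{itemize}
\end{theorem}

Condition \eqref{eq:D} asks for no uniformity in $A$ or in $z$, and it does not mention the hypothesis space. It holds whenever the system satisfies a Lebesgue density theorem, that is, $M_j\one_A\to0$ $\nu$-almost everywhere off $A$, for all $A$. It does not force the measures to shrink: a system made of one Markov kernel satisfies \eqref{eq:D} if and only if that kernel preserves $\nu$.

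Unbounded losses need only a condition on the tails.

\begin{corollary}
\label{cor:unb}
Assume \eqref{eq:D} and let $\sH$ be Glivenko--Cantelli with envelope $F$. For any prediction rule, a subordinate estimator is consistent provided that, almost surely,
\begin{equation}
\label{eq:tail}
\lim_{c\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\beta_{n,i}\big((F-c)_+\big)=0.
\end{equation}
\end{corollary}

\subsection{Conditions for consistency: Gaussian bolstering}

Here $\ell_\psi(x,y)=\ell(y,\psi(x))$. We say that $\ell$ is \emph{regular in the target} if, for each $c>0$, the functions $y\mapsto\min\{\ell(y,y'),c\}$, $y'\in\sY$, are uniformly equicontinuous. The quadratic, absolute, Huber and quantile losses are regular, and so is every loss on a finite $\sY$. The property places no restriction on the predictors.

\begin{theorem}
\label{thm:gauss}
Suppose that $X$ has a Lebesgue density, that $\ell$ is regular in the target, and that $\sH$ is Glivenko--Cantelli. Let the matrices $K_{n,i}$ depend on the sample in any way such that, almost surely,
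\begin{gather}
\frac1n\#\{i:\tr K_{n,i}>s\}\to0\quad\text{for every }s>0,\label{eq:small}\\
\lim_{\rho\to0}\limsup_{n\to\infty}\frac1n\#\{i:K_{n,i}\not\succeq\rho\diag K_{n,i}\}=0.\label{eq:shape}
\end{gather}
Then Gaussian bolstering is consistent for every prediction rule in each of two cases:
\begin{itemize}
\item[(a)] the loss is bounded;
\item[(b)] for some $q>0$, $\sup_zF(z)/(1+|z|^q)<\infty$, $\EE|Z|^q<\infty$, and $n^{-1}\sum_i(\tr K_{n,i})^{q/2}\to0$ almost surely.
\end{itemize}
The same holds for $XY$-Gaussian bolstering, with \eqref{eq:shape} required only of the $X$-blocks of the matrices.
\end{theorem}

Nothing is assumed about the conditional law of $Y$, so noiseless regression and classification are covered. The choice $K_{n,i}=0$ is allowed, so the hypothesis that resubstitution works cannot be removed. The next proposition addresses the density assumption, \eqref{eq:small} and \eqref{eq:shape}.

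\begin{proposition}
\label{prop:examples}
Consider Gaussian bolstering under the quadratic loss.
\begin{itemize}
\item[(a)] If $X$ has no density and $Y=0$, there is a single bounded predictor for which the estimator is inconsistent for all positive definite kernels.
\item[(b)] If $\psi_n(x)=a_n^Tx+b_n$, then $\hat\varepsilon_n=\nu_n(\ell_{\psi_n})+a_n^T\big(n^{-1}\sum_iK_{n,i}\big)a_n$.
\item[(c)] Let $X$ be uniform on $[0,1]^2$ and $Y=0$. There are a space of $C^\infty$ predictors with values in $[0,1]$ and $d_{VC}(\sH,\ell)<\infty$, a prediction rule, and positive definite kernels $K_{n,i}=K_n(X_i)$ with $\tr K_{n,i}\le1/n$, such that $\hat\varepsilon_n-\varepsilon_n\ge1/2$ almost surely for every $n$.
\end{itemize}
\end{proposition}

\begin{remark}
By (b), a fixed positive definite kernel is inconsistent for any fixed linear predictor with nonzero slope and integrable loss. This contradicts the statement on nonvanishing Gaussian kernels in Section~4.3 of \citet{MB24}. The argument there needs symmetry with respect to $\nu$, whereas the Gaussian kernel is symmetric with respect to Lebesgue measure.

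Part (c) shows that the derivative bounds in their Section~4.4 cannot simply be deleted. Under those bounds the losses are uniformly Lipschitz, and \eqref{eq:small} alone makes the estimator approach resubstitution, for any $\nu$. Theorem~\ref{thm:gauss} deals with the case in which no such modulus of continuity exists.
\end{remark}

\subsection{Rate of convergence}

For a kernel family $\sK$ and a bounded loss, define
\[
\bias(\sK)=\sup_{\psi\in\sH}\sup_P|\nu(P\ell_\psi)-L(\psi)|,
\]
where $P$ ranges over the Markov kernels with $P(z,\cdot)\in\sK(z)$. This is the largest bias possible when the predictor and the smoothing measures are fixed before the data are drawn. The next theorem measures the effect of choosing them afterwards.

\begin{theorem}
\label{thm:rate}
Let the loss take values in $[0,1]$ and let $d_{VC}(\sH,\ell)\le V$ for an integer $V\ge1$. Suppose that, for some probability measure $\mu$ and some $\Gamma\ge1$,
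\begin{equation}
\label{eq:max}
\nu\big((Mf)^2\big)\le\Gamma\,\mu(f^2)\qquad\text{for all bounded Borel }f\ge0.
\end{equation}
Then, for all $n\ge1$ and $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}
\label{eq:rate}
|\sE_n(\sK)-\bias(\sK)|\le C\sqrt{\frac{V\log(e\Gamma)+t}{n}}.
\end{equation}
Conversely, for every $V\ge1$, every even $h\ge2$ and every $n\ge Vh$, there is a problem satisfying these assumptions with $\Gamma=2^h$ and
$\EE\,\sE_n(\sK)-\bias(\sK)\ge\frac18\sqrt{Vh/n}$.
\end{theorem}

The bound involves the VC dimension of the original loss only, and not that of any smoothed loss. For Gaussian kernels, \eqref{eq:max} follows from the Hardy--Littlewood inequality. Let $\omega$ be the product of $d$ standard Cauchy laws.

\begin{corollary}
\label{cor:rate}
Let the loss be as in Theorem~\ref{thm:rate}, and suppose that $\nu\le B\,(\omega\otimes\lambda)$ for a probability measure $\lambda$ on $\sY$. Then \eqref{eq:rate} holds with $\Gamma=C_{d,\rho}B$ for every kernel family contained in $\sG_{1,\rho}$, and $\bias(\sG_{r,\rho})\to0$ as $r\to0$. For the spherical kernels $\sigma^2I$, $0\le\sigma\le r$, the bias is at most
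\[
Br\sup_{\psi\in\sH}\int\mathrm{TV}\big(\ell_\psi(\cdot,y)\big)\,d\lambda(y),
\]
where $\mathrm{TV}$ denotes the total mass of the distributional gradient on $\RR^d$.
\end{corollary}

For instance, the assumption on $\nu$ holds if $X$ is bounded and $\nu$ has a bounded density with respect to $dx\otimes\lambda$. Fitting $n$ separate covariance matrices to the sample then costs only a constant factor in the usual term $\sqrt{V/n}$.

\section{Estimated kernels in Gaussian bolstering}
\label{sec:kernel}

We now apply the results to the kernels in Section~5 of \citet{MB24}.

The \emph{method of moments} uses $K_{n,i}=\hat\sigma_n^2\Sigma$ for a fixed positive definite $\Sigma$, and measures distances in the Mahalanobis metric of $\Sigma$. Let $\bar\delta_n$ be the average distance from $X_i$ to its nearest neighbor in the sample. The exact version chooses $\hat\sigma_n$ so that a point drawn from $n^{-1}\sum_i\sN(X_i,\hat\sigma_n^2\Sigma)$ is at mean distance $\bar\delta_n$ from the sample. The approximate version is $\hat\sigma_n=\bar\delta_n/\EE|\xi|$, with $\xi$ standard normal in $\RR^d$.

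The \emph{maximum pseudo-likelihood} kernels are computed by an EM algorithm. After any iteration they have the form
\begin{equation}
\label{eq:mpe}
\Sigma_i=\frac1{n-1}\sum_{l\ne i}w_{i,l}(X_l-X_i)(X_l-X_i)^T,\qquad w_{i,l}\ge0,\quad\sum_{i\ne l}w_{i,l}=1.
\end{equation}

\begin{proposition}
\label{prop:kernels}
Suppose that $X$ is bounded.
\begin{itemize}
\item[(a)] All the conditions of Theorem~\ref{thm:gauss} on the kernels hold, for every $q$, for both versions of the method of moments and for $K_{n,i}=(1-\rho)\Sigma_i+\rho\diag\Sigma_i$ with any fixed $\rho\in(0,1]$.
\item[(b)] Suppose also that the loss is bounded, that $d_{VC}(\sH,\ell)<\infty$, that $X$ has a bounded density, and that $\nu$ has a density with respect to some $dx\otimes\lambda$ whose weak derivatives in $x$ up to order two are integrable. Then, for every prediction rule, the approximate method of moments gives
\[
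\hat\varepsilon_n-\varepsilon_n=O_{\PP}\big(n^{-1/2}+n^{-2/d}\big),
\]
and this order cannot be improved.
\end{itemize}
\end{proposition}

Thus the approximate method of moments can converge more slowly than resubstitution when $d>4$. The growth of its bias with $d$ is in line with the experiments that \citet{MB24} report for the exact version.

\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:main} splits the consistency of generalized resubstitution into two independent questions. One is whether resubstitution is uniformly consistent on the hypothesis space. The other is whether the smoothing system satisfies \eqref{eq:D}. For small Gaussian kernels and features with a density, the second answer can be negative only through nearly singular correlation matrices, and a fixed amount of shrinkage toward the diagonal prevents this.

Two questions remain. We do not know whether the pseudo-likelihood kernels satisfy \eqref{eq:shape} without shrinkage when $d\ge2$. Also, our rates concern bounded losses, and we have not determined the sharp form of Theorem~\ref{thm:rate} under moment conditions.

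\appendix

\section{Classical results used in the proofs}
\label{app:tools}

All classes in this appendix are countable.

\paragraph{(A1) Rademacher averages \citep{vdVW96,BLM13}.}
For independent random signs $\epsilon_i$, let $R_n(\sF)=\EE_\epsilon\sup_f|n^{-1}\sum_i\epsilon_if(Z_i)|$, and let $D_n(\sF)=\sup_f|\nu_n(f)-\nu(f)|$. Then
\[
\tfrac12\EE D_n\le\EE R_n\le2\EE D_n+n^{-1/2}\sup_f|\nu(f)|.
\]
Composing the class with a $1$-Lipschitz function that vanishes at zero at most doubles $R_n$. For a $[0,1]$-valued class, $D_n\le\EE D_n+\sqrt{t/(2n)}$ with probability at least $1-e^{-t}$, and
\[
R_n\le Cn^{-1/2}\int_0^1\sqrt{\log2N(s)}\,ds,
\]
where $N(s)$ is the covering number in $L^2(\nu_n)$ at radius $s$.

\paragraph{(A2) VC classes \citep{H95,vdVW96}.}
Let $\sA$ have VC dimension at most $V\ge1$, and let $\mu$ be a probability measure. Then $\sA$ has at most $(eN/V)^V$ traces on $N\ge V$ points. For $0<\delta\le1$, it can be partitioned into at most $(2/\delta)^{CV}$ cells within which $\mu(A\triangle A')\le\delta$. The empirical measure $\mu_N$ of $N$ independent draws satisfies $\EE\sup_A|\mu_N(A)-\mu(A)|\le C\sqrt{V/N}$.

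\paragraph{(A3) Suprema of nonnegative sums \citep[Theorem~6.12]{BLM13}.}
Let $\Phi=\sup_g\sum_ig(Z_i)$, where the functions $g$ take values in $[0,1]$ and the $Z_i$ are independent. Then $\Phi$ is self-bounding, and $\EE(1+s)^\Phi\le e^{s\EE\Phi}$ for $s\ge0$.

\paragraph{(A4) Differentiation of integrals \citep{dG75}.}
For a Borel set $A\subseteq\RR^d$ and almost every $x\notin A$, we have $|A\cap Q|/|Q|\to0$ as the diameter of an axis-parallel box $Q$ centered at $x$ tends to zero \citep{JMZ35}. The operator $f\mapsto\sup_{\sigma\ge0}|f|*\sN(0,\sigma^2)$ is dominated almost everywhere by the Hardy--Littlewood operator, and so is bounded on $L^2(\RR)$. Finally, there is a set $S\subseteq[0,1]^2$ of measure one such that each $x\in S$ lies on a line that meets $S$ only at $x$ \citep{N27}.

\section{Proof of results}
\label{app:proofs}

For a bounded loss, bounded convergence shows that $\sE_n(\sK)$ and $\bias(\sK)$ do not change when $\sH$ is replaced by its countable approximating subset. We therefore take $\sF=\{\ell_\psi:\psi\in\sH\}$ to be countable whenever the loss is bounded. A maximal operator is monotone, sublinear, and commutes with the addition of constants. Applied to one variable of a bounded Borel function of several variables, it gives a Borel function.

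\subsection{The general criterion}

The first lemma turns the qualitative condition \eqref{eq:D} into an inequality.

\begin{lemma}
\label{lem:halo}
Assume \eqref{eq:D} and let $0<\eta<1$. There are $j\ge1$, $H<\infty$ and a Borel set $G$ with $\nu(G)\ge1-\eta$ such that
\[
\nu\big(G\cap\{M_j\one_E>\eta\}\big)\le H\nu(E)\qquad\text{for every Borel set }E.
\]
\end{lemma}

\begin{proof}
There are $j$ and $H$ such that
\begin{equation}
\label{eq:cont}
\nu(E)\le1/H\quad\Longrightarrow\quad\nu(M_j\one_E)\le\eta^2.
\end{equation}
Otherwise, for each $j$ there would be a set $E_j$ with $\nu(E_j)\le2^{-j-1}\eta^2$ and $\nu(M_j\one_{E_j})>\eta^2$. Their union $E$ would have $\nu(E)\le\eta^2/2$ and $\nu(M_j\one_E)>\eta^2$ for all $j$, contrary to \eqref{eq:D}.

Call a Borel set $D$ \emph{bad} if $D\subseteq\{M_j\one_E>\eta\}$ and $\nu(D)>H\nu(E)$ for some Borel set $E$. Bad sets have positive measure, so a maximal disjoint collection $(D_k)$ of them is countable. Let $E_k$ be a witness for $D_k$ and put $E=\bigcup_kE_k$. Then $\nu(E)\le\sum_k\nu(D_k)/H\le1/H$. Moreover $\bigcup_kD_k\subseteq\{M_j\one_E>\eta\}$, which has measure at most $\eta$ by \eqref{eq:cont} and Markov's inequality. Let $G$ be the complement of $\bigcup_kD_k$. By maximality no subset of $G$ is bad, and the claim follows.
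\end{proof}

The second lemma extends this inequality to the whole sample.

\begin{lemma}
\label{lem:tensor}
With $\eta,j,H,G$ as above, put $Tg=\one_GM_jg+\one_{G^c}g$. For every countable class of Borel functions $g:\sZ\to[0,1]$ and every real $b$,
\[
\PP\Big(\sup_g\sum_{i=1}^nTg(Z_i)>b+n\eta\Big)\le(H+1)^n\,\PP\Big(\sup_g\sum_{i=1}^ng(Z_i)>b\Big).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be a Borel function on $\sZ$ with $\sup\varphi-\inf\varphi\le1$, and put $E=\{\varphi>b\}$. If $E\ne\sZ$, then $\varphi\le b+\one_E$, and so $\{M_j\varphi>b+\eta\}\subseteq\{M_j\one_E>\eta\}$. If $E=\sZ$, this inclusion is trivial. Lemma~\ref{lem:halo} gives
\begin{equation}
\label{eq:one}
\nu(T\varphi>b+\eta)\le(H+1)\,\nu(\varphi>b).
\end{equation}

Let $\Phi(z_1,\dots,z_n)=\sup_g\sum_ig(z_i)$, and let $T_i$ denote $T$ acting on the $i$-th variable. The function $\Phi$ has oscillation at most one in each variable. Each $T_i$ preserves this property, because $T$ is a contraction in the supremum norm and $\inf\varphi\le T\varphi\le\sup\varphi$. Applying \eqref{eq:one} and Fubini's theorem $n$ times gives
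\[
\nu^{\otimes n}(T_1\cdots T_n\Phi>b+n\eta)\le(H+1)^n\,\nu^{\otimes n}(\Phi>b).
\]
Finally, $T$ is monotone and commutes with the addition of constants, so $T_1\cdots T_n\Phi\ge\sum_iTg(z_i)$ for every $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b). Rescale the loss to take values in $[0,1]$. Fix $0<\eta<1$ and take $j,H,G$ from Lemma~\ref{lem:halo}. Define $s>0$ by $(1+s)^\eta=2e(H+1)$, and put $\delta=\min\{\eta,1/(2s)\}$.

By (A1) and the Glivenko--Cantelli property,
\begin{equation}
\label{eq:diff}
\EE\sup_{f,f'\in\sF}\big|(\nu_n-\nu)(|f-f'|)\big|\to0.
\end{equation}
In particular, there is a finite sample for which this supremum is at most $\delta/2$. The class $\sF$ is totally bounded in $L^1$ of the empirical measure of that sample. Hence there are a finite set $\sF_0\subseteq\sF$ and a map $\pi:\sF\to\sF_0$ with $\nu(|f-\pi f|)\le\delta$.

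Let $\Phi=\sup_f\sum_{i\le n}|f-\pi f|(Z_i)$. By \eqref{eq:diff}, $\EE\Phi\le2\delta n\le n/s$ for large $n$. Then (A3) yields
\[
\PP(\Phi>n\eta)\le(1+s)^{-n\eta}e^n=(2(H+1))^{-n}.
\]
By Lemma~\ref{lem:tensor}, the event $\sup_f\nu_n(T|f-\pi f|)>2\eta$ has probability at most $2^{-n}$. Since $M_jg\le Tg+\one_{G^c}$ for $0\le g\le1$, the Borel--Cantelli lemma and the strong law give
\begin{equation}
\label{eq:rem}
\limsup_{n\to\infty}\sup_{f\in\sF}\nu_n(M_j|f-\pi f|)\le3\eta\qquad\text{almost surely.}
\end{equation}

For a fixed $f$ we have $M_kf\le\int_0^1M_k\one_{\{f>b\}}\,db$. By \eqref{eq:D} and dominated convergence, $\lim_k\nu(M_kf)\le\nu(f)$. Thus, for all large $k\ge j$, we have $\nu(M_kf_0)\le\nu(f_0)+\eta$ for every $f_0\in\sF_0$. Combine the inequality $M_kf\le M_k\pi f+M_j|f-\pi f|$ with \eqref{eq:rem} and the strong law for the finitely many functions $M_kf_0$. For such $k$, almost surely,
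\[
\limsup_{n\to\infty}\sup_{f\in\sF}\big[\nu_n(M_kf)-\nu(f)\big]\le\eta+\delta+3\eta\le5\eta.
\]
The same argument applies to $\{1-f:f\in\sF\}$. In view of \eqref{eq:worst}, letting $\eta\to0$ along a sequence proves (b).

(b)$\Rightarrow$(c). Replace each $\beta_{n,i}\notin\sK_j(Z_i)$ by an element of $\sK_j(Z_i)$. For a loss in $[0,1]$ this gives
\begin{equation}
\label{eq:except}
|\hat\varepsilon_n-\varepsilon_n|\le\sE_n(\sK_j)+\frac1n\#\{i:\beta_{n,i}\notin\sK_j(Z_i)\}.
\end{equation}
Let $n\to\infty$ and then $j\to\infty$.

(c)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(a). Suppose that \eqref{eq:D} fails for $A$. The limit exists by monotonicity, and $M_j\one_A+M_j\one_{A^c}\ge1$. After possibly replacing $A$ by $A^c$, there is thus $a>0$ with $\nu(M_j\one_A)\ge\nu(A)+a$ for all $j$. At each $z$, take the first of the countably many kernels defining $M_n$ that gives $A$ mass at least $M_n\one_A(z)-a/2$. This defines a Markov kernel $Q_n$, and the estimator with $\beta_{n,i}=Q_n(Z_i,\cdot)$ is subordinate. For the loss $\one_A$, it is an average of $n$ independent $[0,1]$-valued variables with mean at least $\nu(A)+a/2$. By Hoeffding's inequality it is not consistent.
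\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unb}]
Since $\nu(F)<\infty$, the variables $D_n(\sF)\le\nu_n(F)+\nu(F)$ are uniformly integrable, so $\EE D_n(\sF)\to0$. By (A1), the truncated losses $\min\{\ell_\psi,c\}$ also form a Glivenko--Cantelli class. Denote the corresponding error and estimator by $\varepsilon_n^c$ and $\hat\varepsilon_n^c$. Then
\begin{equation}
\label{eq:trunc}
|\hat\varepsilon_n-\varepsilon_n|\le|\hat\varepsilon_n^c-\varepsilon_n^c|+\frac1n\sum_{i=1}^n\beta_{n,i}\big((F-c)_+\big)+\nu\big((F-c)_+\big).
\end{equation}
Apply Theorem~\ref{thm:main} to the first term, and let $c\to\infty$ through the integers.
\end{proof}

\subsection{Gaussian bolstering}

\begin{lemma}
\label{lem:density}
Suppose that $\nu\ll dx\otimes\lambda$ for a probability measure $\lambda$ on $\sY$, and let $\sK_j=\sG_{1/j,\rho}$. For every Borel set $A$, $M_j\one_A\to0$ $\nu$-almost everywhere on $A^c$. In particular, \eqref{eq:D} holds.
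\end{lemma}

\begin{proof}
By Fubini's theorem, it suffices to treat $A\subseteq\RR^d$ and Lebesgue measure. A standard normal variable is a mixture of uniform variables on intervals $[-R,R]$. For a positive definite diagonal matrix $D$, the measure $\sN(x,D)$ is therefore a mixture of uniform measures on boxes centered at $x$. Their half-sides are $D_{ll}^{1/2}R_l$, where the $R_l$ are independent copies of $R$. By (A4) and dominated convergence, for almost every $x\notin A$ we have $\sN(x,D)(A)\to0$ along every sequence with $\tr D\to0$. Diagonal matrices with zero entries are handled by the same argument in the remaining coordinates, again with Fubini's theorem.

Now let $K\succeq\rho D$, where $D=\diag K$. We also have $K\preceq dD$. Comparing densities in the coordinates with $D_{ll}>0$ gives
\begin{equation}
\label{eq:dom}
\sN(x,K)\le(d/\rho)^{d/2}\,\sN(x,dD).
\end{equation}
This proves the first claim, and hence $\lim_j\nu(M_j\one_A)\le\nu(A)$. The same bound for $A^c$, together with $M_j\one_A+M_j\one_{A^c}\ge1$, gives equality.
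\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
(a) Let the loss take values in $[0,1]$. Lemma~\ref{lem:density} need not apply to $\nu$, so we first change the representation of the data. There is a Borel map $\phi$ such that $(X,\phi(X,U))$ has law $\nu$, where $U$ is uniform on $[0,1]$ and independent of $X$. The assertion depends only on the law of $(Z_i)_{i\ge1}$, so we may assume that $Y_i=\phi(X_i,U_i)$.

The losses $\tilde\ell_\psi(x,u)=\ell(\phi(x,u),\psi(x))$ have the same means and the same sample values as the $\ell_\psi$. They form a Glivenko--Cantelli class for the law $\tilde\nu$ of $(X,U)$, and $\tilde\nu\ll dx\otimes du$. Fix $\rho$. Let $\tilde M_j$ and $\tilde\sE_{n,j}$ be the maximal operator and the worst error of the family $\sG_{1/j,\rho}$ on $\RR^d\times[0,1]$. Lemma~\ref{lem:density} and Theorem~\ref{thm:main} give $\lim_j\limsup_n\tilde\sE_{n,j}=0$ almost surely.

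Given $\eta>0$, use regularity to partition $\sY$ into countably many Borel sets $B_l$ on which $\ell(\cdot,y')$ oscillates by at most $\eta$, for every $y'$. Put $A_l=\phi^{-1}(B_l)$ and $h_j=\sum_l\one_{A_l}\tilde M_j\one_{A_l^c}$. Then $0\le h_j\le1$, and $\tilde\nu(h_j)\to0$ by Lemma~\ref{lem:density}. Whenever $(x,U_i)$ and $(X_i,U_i)$ lie in the same set $A_l$, the numbers $\ell(Y_i,\psi(x))$ and $\tilde\ell_\psi(x,U_i)$ differ by at most $\eta$. Therefore
\[
\sE_n(\sG_{1/j,\rho})\le\tilde\sE_{n,j}+\eta+\frac1n\sum_{i=1}^nh_j(X_i,U_i).
\]
It follows that $\lim_j\limsup_n\sE_n(\sG_{1/j,\rho})=0$ almost surely. In \eqref{eq:except}, let $n\to\infty$, then $j\to\infty$, and then $\rho\to0$ along a sequence. Conditions \eqref{eq:small} and \eqref{eq:shape} give consistency.

For $XY$-bolstering, let $(\xi_i,\zeta_i)$ be the Gaussian perturbation of $(X_i,Y_i)$. By regularity, for each $\eta>0$ there is $s>0$ such that deleting $\zeta_i$ changes the loss by at most $\eta+\one\{|\zeta_i|>s\}$. By \eqref{eq:small} and Chebyshev's inequality, the average over $i$ of the conditional probabilities of $\{|\zeta_i|>s\}$ tends to zero. This reduces the claim to the previous case.

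(b) Let $F(z)\le a(1+|z|^q)$. For a constant $a'$ depending on $a$ and $q$,
\[
(F(z+v)-c)_+\le\big(a'(1+|z|^q)-c\big)_++a'|v|^q.
\]
A centered Gaussian vector $v$ with covariance $K$ has $\EE|v|^q\le C_q(\tr K)^{q/2}$. The strong law now gives \eqref{eq:tail}. The result follows from \eqref{eq:trunc} and part (a), applied to the truncated loss.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Take $\psi=\one_A$, where $A$ is a Lebesgue null Borel set with $\PP(X\in A)>0$. Then $\hat\varepsilon_n=0$ and $\varepsilon_n=\PP(X\in A)$.

(b) Expand the square. The cross term has mean zero.

(c) Let $S$ be the set in (A4), and let $\Omega\supseteq[0,1]^2\setminus S$ be open with $|\Omega|\le1/4$. Fix $x\in S\cap(0,1)^2$. All points near $x$ on its line, except $x$ itself, lie in $\Omega$. A Gaussian measure on this line, centered at $x$ and with a small enough variance below $1/n$, thus gives $\Omega$ mass greater than $3/4$. Since $\Omega$ is open, $K\mapsto\sN(x,K)(\Omega)$ is lower semicontinuous. So some rational positive definite $K$ has $\tr K\le1/n$ and $\sN(x,K)(\Omega)>3/4$. For any $x$, let $K_n(x)$ be the first such matrix in a fixed enumeration, and $I/(2n)$ if there is none.

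Choose $u\in C^\infty(\RR^2)$ with $u\ge0$ and $\{u>0\}=\Omega$, and put $\psi^{(k)}=ku/(1+ku)$ for $k\ge1$. The level sets of the losses are given by one polynomial inequality of fixed degree in $(u(x),y)$, so the VC dimension is finite. Each predictor has error at most $1/4$. Since $\psi^{(k)}\uparrow\one_\Omega$, almost surely there is a $k$ whose bolstered error exceeds $3/4$. Let the rule choose the least one.
\end{proof}

\subsection{Rate of convergence}

The next lemma shows that sets that are close under $\mu$ remain close on the sample after the maximal operator is applied.

\begin{lemma}
\label{lem:net}
Assume \eqref{eq:max}, and let $\sA$ be a countable class of VC dimension at most $V$. There is an absolute constant $C_1\ge1$ with the following property. If $8V/n\le\tau\le1$ and $\delta=(\tau^3/(C_1\Gamma))^4$, then, with probability at least $1-e^{-\tau n}$,
\[
\nu_n(M\one_{A\triangle A'})\le2\tau\qquad\text{for all }A,A'\in\sA\text{ with }\mu(A\triangle A')\le\delta.
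\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the class of these symmetric differences. It has at most $(eN/V)^{2V}$ traces on $N\ge V$ points, and hence VC dimension at most $CV$. Put $k=\lceil\tau n\rceil\ge8V$ and $W=\bigcup_{D\in\mathcal D}D^k\subseteq\sZ^k$.

We first bound $\mu^{\otimes k}(W)$. Draw $N=\lceil k/\delta\rceil$ independent points from $\mu$, and let $\Phi$ be the largest number of them in one set of $\mathcal D$. By (A2), $\EE\Phi\le N\delta+C\sqrt{VN}\le C_2N\sqrt\delta$. Since $\binom\Phi ks^k\le(1+s)^\Phi$, (A3) with $s=k/(C_2N\sqrt\delta)$ gives $\EE\binom\Phi k\le(eC_2N\sqrt\delta/k)^k$. Count the $k$-subsets of indices whose points lie in a common set of $\mathcal D$, and take expectations:
\[
\binom Nk\mu^{\otimes k}(W)\le\Big(\frac{eN}V\Big)^{2V}\EE\binom\Phi k.
\]
Here $\binom Nk\ge(N/k)^k$ and $(eN/V)^{2V}\le(2ek/V)^{2V}\delta^{-2V}\le e^{4k}\delta^{-k/4}$. Hence
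\begin{equation}
\label{eq:W}
\mu^{\otimes k}(W)\le(e^5C_2\delta^{1/4})^k.
\end{equation}

Let $\Psi$ be obtained from $\one_W$ by applying $M$ to each of the $k$ variables in turn. By \eqref{eq:max} and Fubini's theorem, $\nu^{\otimes k}(\Psi^2)\le\Gamma^k\mu^{\otimes k}(W)$. By monotonicity and positive homogeneity, $\Psi(z_1,\dots,z_k)\ge\prod_iM\one_D(z_i)$ for every $D\in\mathcal D$.

If $\nu_n(M\one_D)>2\tau$ for some $D\in\mathcal D$, then $M\one_D(Z_i)>\tau$ for at least $k$ indices, and $\Psi>\tau^k$ at the corresponding $k$ observations. A union bound, Markov's inequality and \eqref{eq:W} show that this has probability at most
\[
\binom nk\tau^{-2k}\Gamma^k\mu^{\otimes k}(W)\le\big(e^6C_2\Gamma\delta^{1/4}\tau^{-3}\big)^k.
\]
Take $C_1=\max\{1,e^7C_2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bound.} Selecting nearly maximizing kernels, as in the proof of (d)$\Rightarrow$(a), shows that $\bias(\sK)$ is the right side of \eqref{eq:worst} with $\nu$ in place of $\nu_n$. Hence $|\sE_n(\sK)-\bias(\sK)|\le D_n(M^+\sF\cup M^-\sF)$. By (A1), it suffices to prove, for each sign, that
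\begin{equation}
\label{eq:rad}
\EE R_n(M^\pm\sF)\le C\sqrt{V\log(e\Gamma)/n}.
\end{equation}
Put $\Lambda=\log(en/V)$ and $\tau_0=8V\Lambda/n$. We may assume that $n\ge V$ and $\tau_0\le1$, since otherwise $V/n$ is bounded below and \eqref{eq:rad} is trivial.

Let $\sA$ consist of the sets $\{f>b\}$ with $f\in\sF$ and $b>0$ a dyadic rational. Apply Lemma~\ref{lem:net} at every $\tau=2^l\tau_0\le1$, $l\ge0$. The total probability of failure is at most $2e^{-\tau_0n}\le2V/n$, which is negligible in \eqref{eq:rad}. Fix a sample outside this event. By (A2), for each of these $\tau$ the class $\sA$ has a partition into at most $(e\Gamma/\tau)^{CV}$ cells within which $\nu_n(M\one_{A\triangle A'})\le2\tau$.

For $f\in\sF$ and $k\ge1$, define
\[
f_k=2^{-k}\sum_{l=1}^{2^k-1}\one\{f>l2^{-k}\},\qquad f_0=0,\qquad g_{f,k}=2^k(M^\pm f_k-M^\pm f_{k-1}).
\]
Both $f-f_k$ and $f_k-f_{k-1}$ take values in $[0,2^{-k}]$, so $0\le g_{f,k}\le1$. Suppose that, for each $l$, the sets $\{f>l2^{-k}\}$ and $\{f'>l2^{-k}\}$ lie in the same cell. Since $|M^\pm u-M^\pm v|\le M|u-v|$ and $M$ is sublinear, we get $\nu_n(|M^\pm f_k-M^\pm f_k'|)\le2\tau$, and likewise for $k-1$. Thus $\nu_n(|g_{f,k}-g_{f',k}|)\le2^{k+2}\tau$.

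Let $u_k=2^{k+2}\tau_0$. It follows that, for $u_k\le u\le1$, the class $\mathcal G_k=\{g_{f,k}:f\in\sF\}$ splits into at most $\exp(C2^kV\log(e2^k\Gamma/u))$ parts of $L^1(\nu_n)$-diameter at most $u$. Keep one representative of each part for $u=u_k$. This changes $R_n$ by at most $u_k$. At any radius $s\le1$, the representatives have $L^2(\nu_n)$-covering number at most $\exp(C2^kV\log(e2^k\Gamma/s^2))$. Indeed, use the partition with $u=s^2$ if $s^2\ge u_k$, and the number of representatives otherwise. By (A1),
\[
R_n(\mathcal G_k)\le u_k+C\sqrt{2^kV(k+\log\Gamma)/n},
\]
and this is also true, trivially, when $u_k>1$. Summing up to $k_0=\lceil\log_2(n/V)\rceil$ gives
\[
R_n(M^\pm\sF)\le2^{-k_0}+\sum_{k=1}^{k_0}2^{-k}R_n(\mathcal G_k)\le C\frac{V\Lambda^2}n+C\sqrt{\frac{V\log(e\Gamma)}n}.
\]
Since $V\Lambda^2/n\le C\sqrt{V/n}$, this proves \eqref{eq:rad}.

\emph{Lower bound.} We use a finite space with two kinds of points. Those of the first kind are the pairs $(v,l)$ with $1\le v\le V$ and $1\le l\le h$, and $\nu$ is uniform on them. Those of the second kind are the pairs $(v,J)$ with $J\subseteq\{1,\dots,h\}$ and $|J|=h/2$, and $\mu$ is uniform on them. Let $\sK(v,l)=\{\delta_{(v,J)}:l\in J\}$, and let $\sK(z)=\{\delta_z\}$ at points of the second kind. For $f\ge0$,
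\[
\nu((Mf)^2)\le V^{-1}\sum_{v,J}f(v,J)^2\le2^h\mu(f^2).
\]
The losses are the indicators of the sets $\{(v,J_v):v\le V\}$, over all choices of $J_1,\dots,J_V$. Their VC dimension is $V$. Each has error zero and maximal function $\one\{l\in J_v\}$ at $(v,l)$, so $\bias(\sK)=1/2$.

For each $v$, group the points $(v,l)$ into pairs, and let $J_v$ contain the more frequently observed point of each pair. Then $\sE_n(\sK)\ge\frac12+\frac1{2n}\sum|\Delta|$, where the sum is over the $Vh/2$ pairs and $\Delta$ is the difference of the two counts. Each $\Delta$ is a sum of independent symmetric variables in $\{-1,0,1\}$. Its variance is $s^2=2n/(Vh)\ge2$, and $\EE\Delta^4\le s^2+3s^4\le4s^4$. H\"older's inequality gives $\EE|\Delta|\ge s/2$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $w$ be the Cauchy density and $\gamma_\sigma$ the density of $\sN(0,\sigma^2)$. We have $w(x)\le2(1+u^2)w(x+u)$, and $\sqrt{2(1+u^2)}\,\gamma_\sigma(u)\le C_d\gamma_{2\sigma}(u)$ for $0<\sigma^2\le d$. Hence, for $f\ge0$,
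\[
\sqrt w\,(f*\gamma_\sigma)\le C_d\,(f\sqrt w)*\gamma_{2\sigma}.
\]
By (A4), the operator $f\mapsto\sup_{0\le\sigma^2\le d}f*\sN(0,\sigma^2)$ is bounded on $L^2(w\,dx)$. Apply this in each coordinate and use \eqref{eq:dom}. With $\mu=\omega\otimes\lambda$, we obtain $\mu((Mf)^2)\le C_{d,\rho}\,\mu(f^2)$, and \eqref{eq:max} follows from $\nu\le B\mu$.

By \eqref{eq:rate} with $t=2\log n$, $\sE_n(\sG_{r,\rho})\to\bias(\sG_{r,\rho})$ almost surely. Lemma~\ref{lem:density} and Theorem~\ref{thm:main}(b) then show that the bias tends to zero with $r$.

For the last claim, let $f$ be bounded with distributional gradient $Df$ of finite mass. Let $\gamma_\sigma$ now be the density of $\sN(0,\sigma^2I)$, and put $f_\sigma=f*\gamma_\sigma$. Then
\[
\partial_\sigma f_\sigma(x)=\int\gamma_\sigma(x'-x)\,\frac{x'-x}\sigma\cdot Df(dx'),
\]
so $\|\partial_\sigma f_\sigma\|_{L^1}\le\EE|\xi_1|\,\mathrm{TV}(f)\le\mathrm{TV}(f)$, where $\xi_1$ is standard normal. Since $f_\sigma\to f$ almost everywhere as $\sigma\to0$, we get $\int\sup_{\sigma\le r}|f_\sigma-f|\,dx\le r\,\mathrm{TV}(f)$. Apply this to $f=\ell_\psi(\cdot,y)$ and use $\nu\le B\,dx\otimes\lambda$.
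\end{proof}

\subsection{Estimated kernels}

\begin{proof}[Proof of Proposition~\ref{prop:kernels}]
In this proof constants may depend on $\nu$, $\Sigma$, $d$, $\sH$ and the loss. Let $R$ bound the diameter of the support of $X$ in both the Euclidean and the Mahalanobis metric.

(a) Let $\delta_i$ be the distance from $X_i$ to its nearest neighbor. The open balls with centers $X_i$ and radii $\delta_i/2$ are disjoint and lie in a ball of radius $2R$. Comparing volumes and using Jensen's inequality gives $\bar\delta_n\le4Rn^{-1/d}$. This settles the approximate version. For the exact version, the triangle inequality gives $\EE_\xi(\hat\sigma_n|\xi|-R)_+\le\bar\delta_n$, which forces $\hat\sigma_n\to0$. In both cases \eqref{eq:shape} holds because $\Sigma$ is fixed and positive definite.

By \eqref{eq:mpe}, $\tr\Sigma_i\le R^2$ and $n^{-1}\sum_i\tr\Sigma_i\le R^2/(n-1)$. These bounds imply \eqref{eq:small} and the moment condition for every $q$. Shrinkage preserves the diagonal, and hence the trace, and it ensures that $K_{n,i}\succeq\rho\diag K_{n,i}$.

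(b) Since $X$ has a bounded density, $\PP(\delta_i\le an^{-1/d})\le Ca^d$. By Markov's inequality, $\bar\delta_n\ge an^{-1/d}/2$ with probability at least $1-2Ca^d$. Thus, with probability as close to one as we wish, $\hat\sigma_n\in[s_n,\kappa s_n]$, where $s_n$ is a constant multiple of $n^{-1/d}$ and $\kappa$ is a constant. In this range,
\[
\sN(0,\hat\sigma_n^2\Sigma)\le\kappa^d\,\sN(0,\kappa^2s_n^2\Sigma).
\]

For $u\in\RR^d$, let $D_n(u)$ be the supremum over $\psi$ of $|(\nu_n-\nu)(\ell_\psi(\cdot+u,\cdot))|$. Translation does not change the VC dimension, so (A2) and integration over level sets give $\EE D_n(u)\le Cn^{-1/2}$ for every $u$. Let $p$ be the density of $\nu$. When $\hat\sigma_n\in[s_n,\kappa s_n]$,
\[
|\hat\varepsilon_n-\varepsilon_n|\le\kappa^d\int D_n(u)\,\sN(0,\kappa^2s_n^2\Sigma)(du)+C\,\|p*\sN(0,\hat\sigma_n^2\Sigma)-p\|_{L^1(dx\otimes\lambda)},
\]
where the convolution is in $x$. The first term has expectation $O(n^{-1/2})$. The second is at most $C\hat\sigma_n^2$ by Taylor's formula, because the Gaussian measure is centered.

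For optimality, let $X$ have a smooth density supported in $[-1/2,1/2]^d$, let $Y=0$, and take the quadratic loss with $\psi(x)=\sin x_1$. Then
\[
\hat\varepsilon_n-\varepsilon_n=(\nu_n-\nu)(\sin^2x_1)+\tfrac12\big(1-e^{-2\hat\sigma_n^2\Sigma_{11}}\big)\,\nu_n(\cos2x_1).
\]
The first term, multiplied by $\sqrt n$, has a nondegenerate normal limit. The second is nonnegative and of exact order $n^{-2/d}$ in probability.
\end{proof}

\end{document}
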